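\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{\bf Inference on Interactions Between Exposures That Are Never Measured Together}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biomonitoring studies often assay different panels of chemicals on different subjects. Latent factor regression still returns an interaction estimate for every pair of chemicals, and we ask when the data can inform these estimates. We study the quadratic Gaussian factor model of Ferrari and Dunson, with a known number $k$ of factors and disjoint panels. For almost every parameter value the outcome alone links the panels, and all interactions are identified even with one exposure per subject. Our main result gives the sample size this requires. Let the coefficients be drawn from normalized Gaussian priors, let the number of exposures be of order $k$, and let each panel contain $m$ exposures. Suppose that $k/m$ converges to a non-integer, and let $s$ be this limit rounded up. With $o(k^{2s+1})$ subjects per panel, no procedure is asymptotically better than zero at estimating the interactions across panels, or better than a coin at finding their signs. With many more than $k^{2s+1}\log^2k$ subjects, a polynomial time algorithm estimates them with vanishing relative mean squared error. The requirement of $k^2$ subjects for complete data thus becomes $k^3,k^5,k^7,\ldots$ as the panels shrink, and no polynomial sample size suffices when $m=o(k)$.
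\end{abstract}

\section{Introduction}

A central goal in the study of chemical mixtures is to learn which exposures amplify or dampen each other's effects. Assays are expensive and specimens are small, so each panel of chemicals is often measured on its own subsample. Pooled cohorts have the same structure. The outcome is then recorded for everyone, while many pairs of exposures are recorded together for no one, and the product term for such a pair cannot be formed.

The Factor analysis for INteractions (FIN) model of \citet{fd} offers a way around this obstacle. The exposures are linear in latent factors and the outcome is quadratic in the same factors, so missing exposures can be imputed within the model. In their analysis of the National Health and Nutrition Examination Survey (NHANES), perfluoroalkyl substances and most metals are never observed together, yet a posterior is obtained for the whole interaction matrix. The theory in \citet{fd}, and the recent consistency theorem of \citet{ts}, concern a fixed number of fully observed exposures. They do not say whether the posterior for an unobserved pair reflects the data or the prior.

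This is an instance of statistical matching \citep{dorazio}. For linear Gaussian factor models, each panel determines its loadings only up to a rotation, and the rotations are aligned through shared variables \citep{bishop,ahfock,vinci}. Aligning two panels requires as many shared variables as there are factors. Additional structure can replace the overlap. \citet{nonnenmacher} observe that recordings of a latent dynamical system could be aligned by matching the eigenvalues of its dynamics. \citet{sturma} identify a joint distribution from unpaired domains by matching distinct, asymmetric, non-Gaussian sources. In FIN there are no dynamics and the factors are Gaussian. With disjoint panels the only shared variable is one scalar outcome.

We first show that this one variable is generically enough, for any known number $k$ of factors. The argument applies the eigenvalue matching idea to the latent interaction matrix. The main contribution of this article is to determine how many subjects the matching requires. Under normalized Gaussian priors, with of order $k$ exposures in disjoint panels of size $m$, and with $k/m$ converging to a non-integer, the threshold is
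\[
k^{\,2\lceil k/m\rceil+1}
\]
subjects per panel, up to a factor $\log^2k$. Well below it, the data explain a vanishing fraction of the prior variance of the interactions across panels. Well above it, they explain almost all of it.

Two related results concern worst cases. \citet{tsiamis} show that learning a linear dynamical system can take exponentially many samples when few states are excited directly. \citet{chen} prove an exponential lower bound for learning one quadratic transformation of a Gaussian vector, and give efficient algorithms for smoothed instances in which many such transformations are observed jointly. Our lower bound holds on average over the prior and has the same exponent as our upper bound. Its proof builds rotations of one panel that change the interactions while preserving exactly the low order cumulants that can be estimated well.

\textit{Section 2} describes the model, its identification and an estimation algorithm. \textit{Section 3} states the sample size threshold. \textit{Section 4} considers the implications for exposure studies and \textit{Section 5} discusses limitations. All proofs are in the \textit{Appendix}.

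\section{Model}

\subsection{Model and Identification}

For a subject with outcome $y$ and exposures $X\in\R^p$, the FIN model is
\begin{equation}\label{model}
y=\eta^T\omega+\eta^T\Omega\eta+\sigma\epsilon_0,\qquad X=\Lambda\eta+\Psi^{1/2}\epsilon,
\end{equation}
where $\eta\sim N_k(0,I)$, $\epsilon_0\sim N(0,1)$ and $\epsilon\sim N_p(0,I)$ are independent, $\Omega$ is symmetric, and $\Psi=\diag(\sigma_1^2,\ldots,\sigma_p^2)$ is positive. Write $\Theta=(\omega,\Omega,\Lambda,\Psi,\sigma^2)$. By Proposition 1 of \citet{fd}, $\E(y\mid X)$ is quadratic, with main effects $\beta_X=A^T\omega$ and interactions
\[
\Omega_X=A^T\Omega A,\qquad A=(I+\Lambda^T\Psi^{-1}\Lambda)^{-1}\Lambda^T\Psi^{-1}.
\]

The exposures are partitioned into panels $S_1,\ldots,S_B$, with $B\ge2$. Let $X_b,\Lambda_b,\Psi_b$ be the parts of $X,\Lambda,\Psi$ belonging to $S_b$. The data $\cD$ consist of $n$ independent copies of $(y,X_b)$ for each $b$, with different subjects in different panels.

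\begin{prop}\label{ident}
Let $\Theta$ and $\Theta'$ both have $k$ factors, and let $\Omega$ be invertible. The panel sizes are arbitrary.
\begin{itemize}
\item[(i)] $\Theta$ and $\Theta'$ give the same law of $(y,X_b)$ for every $b$ if and only if $\sigma'^2=\sigma^2$, $\Psi'=\Psi$, and there are orthogonal matrices $O_b$ with $\Omega'=O_b^T\Omega O_b$, $\omega'=O_b^T\omega$ and $\Lambda_b'=\Lambda_bO_b$ for every $b$.
\item[(ii)] If $\Omega$ has distinct eigenvalues and no eigenvector orthogonal to $\omega$, the $O_b$ coincide. Hence $\beta_X$, $\Omega_X$ and the joint law of $(y,X)$ are identified.
\item[(iii)] Otherwise $\Omega$ has a unit eigenvector $u\perp\omega$. If $\Lambda_bu\ne0$ for two panels, the covariance of $X$ is not identified.
\end{itemize}
\end{prop}

The condition in (ii) is a latent form of heredity: each principal axis of the interaction surface carries a main effect. Together with invertibility, it holds almost surely under any prior with a density for $(\omega,\Omega)$. It does not restrict the loadings, and it allows $k>p$.

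\subsection{Priors and Estimation Algorithm}

From now on we fix $\gamma\in(0,1)$ and let $k\to\infty$. All panels have size $m$, and $p=Bm$ satisfies $\gamma k\le p\le k/\gamma$. The coefficients are drawn independently as
\begin{equation}\label{prior}
\lambda_{jh}\sim N(0,1/k),\quad \omega_h\sim N(0,1/k),\quad \Omega=\frac{W}{2\sqrt k},\quad W_{hl}=W_{lh}\sim N\Big(0,\frac{1+\mathbf 1\{h=l\}}{k}\Big).
\end{equation}
Thus $W$ belongs to the Gaussian orthogonal ensemble (GOE). The variances $\sigma^2,\sigma_1^2,\ldots,\sigma_p^2$ are independent of the coefficients and have any joint law with values in $[\gamma,1/\gamma]$. This scaling corresponds to normalized data. Each exposure has variance of order one, and so do the linear, quadratic and noise terms of the outcome.

A Gaussian integral gives the characteristic function of $(y,X_b)$:
\begin{equation}\label{cf}
\varphi(t,u)=(\det R)^{1/2}\exp\big\{-\tfrac12\big(\xi^TR\xi+\sigma^2t^2+u^T\Psi_bu\big)\big\},
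\end{equation}
where $R=(I-2it\Omega)^{-1}$ and $\xi=t\omega+\Lambda_b^Tu$. Put $M_r=\Lambda_bW^r\Lambda_b^T$ and $\mu_r=\Lambda_bW^r\omega$. Expanding $\log\varphi$ shows that $X_b$ has covariance $\Sigma_b=M_0+\Psi_b$, and that the joint cumulants with $r\ge1$ copies of $y$ are
\begin{equation}\label{cum}
\mathrm{cum}(X_b,X_b^T,y,\ldots,y)=r!\,k^{-r/2}M_r,\qquad \mathrm{cum}(X_b,y,\ldots,y)=r!\,k^{-(r-1)/2}\mu_{r-1}.
\end{equation}
Define the $k\times sm$ matrix
\[
K_s=[\Lambda_b^T,\ W\Lambda_b^T,\ \ldots,\ W^{s-1}\Lambda_b^T].
\]
The block Hankel matrices $H_0=(M_{r+r'})_{0\le r,r'<s}$ and $H_1=(M_{r+r'+1})_{0\le r,r'<s}$ equal $K_s^TK_s$ and $K_s^TWK_s$. If $K_s$ has rank $k$, they determine $(W,\Lambda_b)$ up to rotation, as in the realization method of \citet{hokalman}. \textit{Algorithm 1} carries this out in each panel and then expresses all loadings in the eigenbasis of $W$. Below, $K^+$ denotes the Moore--Penrose inverse.

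\begin{algorithm}[t]
\caption{Estimation of $\Omega_X$ from disjoint panels, given $s$ with $sm>k$}
\small
Carry out Steps 1--4 separately in each panel.

\smallskip
\textit{Step 1.} Using \eqref{cum}, form unbiased estimates $\hat\Sigma_b$, $\hat M_1,\ldots,\hat M_{2s-1}$ and $\hat\mu_0,\ldots,\hat\mu_{s-1}$. To do so, write each cumulant as a sum of products of moments and split the subjects into groups of $2s+1$. Within a group, estimate the moments in each product from distinct subjects. Average over groups and symmetrize the matrices.

\smallskip
\textit{Step 2.} For $\psi\in\R^m$, let $\hat H_0(\psi)$ be the estimate of $H_0$ with $\hat M_0=\hat\Sigma_b-\diag(\psi)$. Start from $\hat\psi_j=[\hat\Sigma_b]_{jj}-1$. Perform the following update twice: let $\hat Q$ project onto the eigenvectors of the $sm-k$ smallest eigenvalues of $\hat H_0(\hat\psi)$, and replace $\hat\psi$ by a minimizer of $\|\hat Q\hat H_0(\psi)\hat Q\|_F$.

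\smallskip
\textit{Step 3.} Choose $\hat K\in\R^{k\times sm}$ to minimize $\|\hat K^T\hat K-\hat H_0(\hat\psi)\|_F$. Let $\tilde\Lambda^T$ be its first $m$ columns, and set $\hat W=(\hat K^+)^T\hat H_1\hat K^+$ and $\hat\omega=(\hat K^+)^T(\hat\mu_0^T,\ldots,\hat\mu_{s-1}^T)^T$.

\smallskip
\textit{Step 4.} Write $\hat W=\hat U\hat D\hat U^T$, with increasing eigenvalues and with signs chosen so that $\hat U^T\hat\omega$ has nonnegative entries. Set $\hat\Lambda_b=\tilde\Lambda\hat U$.

\smallskip
\textit{Step 5.} Stack the $\hat\Lambda_b$, truncate the estimated variances to $[\gamma,1/\gamma]$, and compute $\hat A$. Take $\hat D$ from the first panel and truncate its entries to $[-3,3]$. Return $\hat\Omega_X=\hat A^T\hat D\hat A/(2\sqrt k)$.
\end{algorithm}

\section{Properties of the Model}

Let $\cC$ be the set of ordered pairs of exposures in different panels, so that $|\cC|\ge p^2/2$. The rescaled interactions $\theta_{jl}=2k[\Omega_X]_{jl}$ have prior mean zero and variance of order one. We measure what the data reveal about them by
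\[
\rho_n=\frac{\sum_{\cC}\E\{\E(\theta_{jl}\mid\cD)^2\}}{\sum_{\cC}\E(\theta_{jl}^2)},\qquad
\pi_n=\frac12+\frac1{2|\cC|}\sum_{\cC}\E\big|\E(\sign\theta_{jl}\mid\cD)\big|.
\]
Expectations are over both the prior and the data. The smallest mean squared error of any estimator, relative to the estimator zero, is $1-\rho_n$. The largest expected fraction of pairs that any rule labels correctly as synergistic or antagonistic is $\pi_n$.

Complete data provide a benchmark.

\begin{prop}\label{complete}
In the setting of Section 2.2, replace $\cD$ by $n$ observations of the full vector $(y,X)$. Then $\rho_n\to0$ if $n/k^2\to0$, and $\rho_n\to1$ if $n/k^2\to\infty$.
\end{prop}

The following is our main result.

\begin{thm}\label{main}
In the setting of Section 2.2, fix an integer $s\ge1$.
\begin{itemize}
\item[(i)] If $(s-1)m\le(1-\gamma)k$ and $n/k^{2s+1}\to0$, then $\rho_n\to0$ and $\pi_n\to1/2$.
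\item[(ii)] If $sm\ge(1+\gamma)k$ and $n/(k^{2s+1}\log^2k)\to\infty$, then $\rho_n\to1$ and $\pi_n\to1$. Moreover, Algorithm 1 satisfies $\E\|\hat\Omega_X-\Omega_X\|_F^2/\E\|\Omega_X\|_F^2\to0$.
\end{itemize}
\end{thm}

Since $\gamma$ can be decreased freely, we obtain the following.

\begin{cor}
If $m/k\to\alpha>0$ and $1/\alpha$ is not an integer, both parts of Theorem \ref{main} apply with $s=\lceil1/\alpha\rceil$. If $m/k\to0$, then $\rho_n\to0$ and $\pi_n\to1/2$ whenever $n$ is bounded by a polynomial in $k$.
\end{cor}

The threshold is therefore a step function of the panel size. Its exponent is $3$ for $\alpha>1$, is $5$ for $1/2<\alpha<1$, is $7$ for $1/3<\alpha<1/2$, and so on.

The exponent has a simple explanation. A panel sees $m$ latent directions directly, and each multiplication by $W$ reveals $m$ more. It takes $s$ blocks to fill $\R^k$, and the action of $W$ on the last block first appears in $M_{2s-1}$. By \eqref{cum}, the entries of this matrix are estimated with error $(k^{2s-1}/n)^{1/2}$. To match eigenvectors across panels, this error must fall below the eigenvalue spacing $1/k$.

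Part (i) says that no other use of the data does better. To prove it we rotate the loadings of one panel among neighboring eigenvectors of $W$. For $s\ge2$ such a rotation is easily detected, because it changes $M_1$. The main step is to show that a small correction restores $M_1,\ldots,M_{2s-2}$ exactly, while the law of the outcome stays fixed. The corrected rotation then carries very little Fisher information. The proof allows the analyst to know $\omega$, $\Omega$, all variances and the loadings of all other panels.

\section{Implications for Environmental Epidemiology}

\textit{Proposition 1} shows that, within the model, an interaction between chemicals that are never measured together is a legitimate target of inference. \textit{Theorem 1} shows that identification is a poor guide to what a study can achieve. Part (i) applies to every procedure when the truth is drawn from \eqref{prior}, including FIN fitted with a shrinkage prior. Below the threshold, about half of the reported signs across panels will be wrong on average, whatever the reported uncertainty.

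For study design, the comparison with \textit{Proposition 2} is informative. A fully assayed subsample of somewhat more than $k^2$ subjects achieves what requires at least of order $k^3$ subjects with disjoint panels, and at least of order $k^5$ when $m\le(1-\gamma)k$.

The NHANES analysis of \citet{fd} uses $k=13$ factors and four perfluoroalkyl substances. For an isolated panel of that size, $K_s$ cannot have full rank until $s=4$, which corresponds to cumulants of order nine. This is only an illustration. Our theorem is asymptotic, and that study has neither equal disjoint panels nor loadings drawn from \eqref{prior}. It does suggest reporting separately the interactions for pairs that were never observed together.

\section{Discussion}

We have shown that a single quadratic outcome generically links disjoint panels in a Gaussian factor model, and we have found the exponent of the sample size needed under the priors \eqref{prior}. Two gaps remain. The bounds differ by a factor $\log^2k$. When $k/m$ tends to a positive integer $q$, \textit{Theorem 1} only places the threshold between $k^{2q+1}$ and $k^{2q+3}\log^2k$.

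The positive results rely on the model being correct, on $k$ being known, and on every factor entering the outcome. A factor that affects only the exposures cannot be aligned through $y$. The initial value in \textit{Algorithm 1} also uses the scale of the loadings in \eqref{prior}. We do not claim that the posterior under a Dirichlet--Laplace prior attains the threshold. Sparse loadings, or a few dominant eigenvalues of $\Omega$, may lead to different thresholds. It would also be useful to know how the exponent falls when a core set of exposures is measured on everyone.

\section*{Appendix}

\subsection*{A.1 Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $[Z,W]=ZW-WZ$. Spaces of matrices carry the Frobenius norm unless stated otherwise. The derivative of a map $F$ is $DF$, with Hilbert--Schmidt norm $\|DF\|_{HS}$. Constants $c,C>0$ depend only on $s$ and $\gamma$, and $k$ is large. An event is \emph{very likely} if its probability is at least $1-e^{-ck}$. For example, $\|\Lambda\|\le C$ is very likely.

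We use Gaussian concentration, the Gaussian Poincar\'e inequality, Dudley's inequality, the Davis--Kahan theorem and the restricted isometry property in their standard forms; see \citet{vershynin} for background. We also use the following results, in which $d_1<\cdots<d_k$ are the eigenvalues of $W$.

\begin{itemize}
\item[(F1)] With probability tending to one, every $d_h$ is within $k^{-1/2}$ of the $h/k$ quantile of the semicircle law on $[-2,2]$ \citep{eyy}. We then call $W$ \emph{rigid}.
\item[(F2)] For fixed $\varepsilon>0$, $\limsup_k\max_h\Pr(d_{h+1}-d_h\le\varepsilon/k)\le C\varepsilon$ \citep{ntv}.
\item[(F3)] If $K,\hat K$ have $k$ rows and $KK^T\succeq cI$, then $\|O\hat K-K\|_F\le C\|\hat K^T\hat K-K^TK\|_F$ for some orthogonal $O$ \citep[Lemma 5.4]{tu}.
\item[(F4)] If $G$ is an $m\times r$ standard Gaussian matrix and $m\asymp r\to\infty$, then $\|(GG^T/r)\circ(GG^T/r)-I-\mathbf 1\mathbf 1^T/r\|\to0$ in probability \citep[Theorem 2.1]{elkaroui}.
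\item[(F5)] Let $G$ be a standard Gaussian element of a space of symmetric $k\times k$ matrices. The unit ball of this space is covered by $\exp\{C(\E\|G\|/u)^2\}$ operator norm balls of radius $u$ \citep[dual Sudakov inequality]{lt}. Also $\E\|G\|\le C(\|\E G^2\|\log k)^{1/2}$ \citep{tropp}.
\item[(F6)] Let $\Lambda$ have independent $N(0,1/k)$ entries. If a function $g$ and a vector field $U$ are square integrable together with their weak derivatives, then
\[
|\E\,Dg[U]|\le(\E g^2)^{1/2}\big(k\,\E\|U\|_F^2+\E\|DU\|_{HS}^2\big)^{1/2}
\]
\citep[Proposition 1.3.1]{nualart}.
\end{itemize}

\textit{Regularity of $A$.} Put $G=\Psi^{-1/2}\Lambda$. Then $A\Psi^{1/2}$ is a block of the inverse of $\left(\begin{smallmatrix}I&-G^T\\G&I\end{smallmatrix}\right)$, and this inverse has norm at most one. Hence $\|A\|\le C$ and $A$ is a $C$-Lipschitz function of $\Lambda$. The columns of $A$ satisfy $|a_j|\ge c|\lambda_j|$ when $\|\Lambda\|\le C$, where $\lambda_j$ is the $j$th row of $\Lambda$. Given $(\Lambda,\Psi)$, the variable $\theta_{jl}=\sqrt k\,a_j^TWa_l$ is centered normal with variance $|a_j|^2|a_l|^2+(a_j^Ta_l)^2$. Therefore, uniformly in $j,l$,
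\begin{equation}\label{scale}
c\le\E\theta_{jl}^2\le C,\qquad \Pr(|\theta_{jl}|\le\varepsilon)\le C\varepsilon+o(1).
\end{equation}

\textit{Sampling errors.} With probability tending to one, $\|W\|,\|\Lambda\|,|\omega|$ and $|\tr\Omega|$ are bounded. Then $y$ and $x^TX$, for unit $x$, have bounded moments of each fixed order. The estimates in Step 1 are averages over independent groups, so for unit vectors $x,x'$,
\begin{equation}\label{noise}
\E[\{x^T(\hat M_r-M_r)x'\}^2\mid\Theta]\le Ck^r/n,\qquad \E[\{x^T(\hat\mu_r-\mu_r)\}^2\mid\Theta]\le Ck^r/n.
\end{equation}
The first bound also holds for $\hat\Sigma_b-\Sigma_b$, with $r=0$.

\textit{Conditioning of $K_s$.} Let $f$ be a polynomial of degree at most $2s$ with unit coefficient vector. The set $\{|f|\le\delta\}\cap[-3,3]$ consists of boundedly many intervals. By the Remez inequality their total length tends to zero with $\delta$, uniformly in $f$. Thus for every $\varepsilon>0$ and all sufficiently small $\delta>0$, a rigid $W$ satisfies
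\begin{equation}\label{spread}
\#\{h:|f(d_h)|\le\delta\}\le\varepsilon k\quad\text{for all such }f.
\end{equation}

\begin{lem}\label{krylov}
Fix a rigid $W$. The following events are very likely.
\begin{itemize}
\item[(a)] If $sm\ge(1+\gamma)k$, then $K_sK_s^T\succeq cI$.
\item[(b)] If $s\ge2$, $(s-1)m\le(1-\gamma)k$, and $\mathcal F$ is a fixed subspace of dimension at most $s$, then $\dist(K_{s-1}x,\mathcal F)\ge c|x|$ for all $x$.
\end{itemize}
\end{lem}

\begin{proof}
Work in the eigenbasis of $W$. We may intersect all events with $\{\|\Lambda_b\|\le C\}$.

(a) For unit $x$ put $V_x=[x,Wx,\ldots,W^{s-1}x]$, so that $|K_s^Tx|=\|\Lambda_bV_x\|_F$. Since $m\ge k/s$, there are $\varepsilon,c_0>0$ such that, very likely, $|\Lambda_bx'|\ge c_0|x'|$ for all $x'$ with at most $\varepsilon k$ nonzero entries. Choose $\delta$ as in \eqref{spread} and small relative to $c_0$.

If $\sigma_{\min}(V_x)<\delta^2$, then $|f(W)x|<\delta^2$ for some $f$ as above. By \eqref{spread}, $x$ is within $\delta$ of such a sparse vector, so $|\Lambda_bx|\ge c_0/2$. For any other $x$, the Gaussian matrix $\Lambda_bV_x$ has covariance at least $\delta^4I/k$ in $\R^{sm}$. Its norm is at most $u$ with probability at most $(Cu/\delta^2)^{sm}$. These $x$ have a $cu$-net of size $(C/u)^k$. Since $sm\ge(1+\gamma)k$, a union bound with a small constant $u$ proves (a).

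(b) For unit $x=(x_0,\ldots,x_{s-2})$ put $x(d)=\sum_rx_rd^r$. The entries of $K_{s-1}x$ are independent $N(0,|x(d_h)|^2/k)$. The polynomial $|x(d)|^2$ has integral at least $c$ over $[-1,1]$, so its coefficient vector has norm at least $c$. By \eqref{spread}, at least $(1-\gamma/2)k$ of the variances exceed $c/k$. Hence $\Pr(|K_{s-1}x-z|\le u)\le(Cu)^{(1-\gamma/2)k}$ for fixed $z$ and small $u$. The pairs $(x,z)$ with $z\in\mathcal F$ and $|z|\le C$ have a $cu$-net of size $(C/u)^{(1-\gamma)k+s}$. A union bound again applies.
\end{proof}

\subsection*{A.2 Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{ident}]
(i) Sufficiency follows by rotating $\eta$ separately in each panel. For necessity, write $\Omega=\sum_dd\,\Pi_d$ in terms of its spectral projections, so that $R=\sum_d\Pi_d/(1-2itd)$. By \eqref{cf}, $\partial_t\log\varphi(t,0)$ is rational. Its residue at $1/(2id)$ is $-\mathrm{rank}(\Pi_d)/2$, because the derivative of a rational function has no residues. So $\Omega'$ has the same $k$ nonzero eigenvalues as $\Omega$, and after rotating $\Theta'$ we may assume that $\Omega'=\Omega$.

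The coefficients of $\log\varphi$ as a polynomial in $u$ now determine $\omega^TR\omega+\sigma^2$, $\Lambda_bR\omega$ and $\Lambda_bR\Lambda_b^T+\Psi_b$. The functions $1$ and $(1-2itd)^{-1}$, $d\ne0$, are linearly independent. This determines $\sigma^2$, $\Psi_b$ and, for each $d$, the Gram matrix of the columns of $\Pi_d[\omega,\Lambda_b^T]$. Two families with the same Gram matrix differ by an orthogonal map of the eigenspace. The direct sum of these maps gives $O_b$.

(ii) The matrix $O_bO_{b'}^T$ commutes with $\Omega$, so it acts by a sign on each eigenvector. It fixes $\omega$, so all signs are positive.

(iii) An eigenspace of dimension at least two contains a vector orthogonal to $\omega$, so $u$ exists. Suppose that $\Lambda_1u$ and $\Lambda_2u$ are nonzero. By (i), replacing $\Lambda_1$ by $\Lambda_1(I-2uu^T)$ preserves the observed laws. It changes $\Lambda_1\Lambda_2^T$ by $-2(\Lambda_1u)(\Lambda_2u)^T$.
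\end{proof}

\begin{proof}[Proof of Proposition \ref{complete}]
Reveal the factors of all subjects and all parameters other than $W$. The outcomes are then $n$ noisy linear measurements of $W$, which is isotropic Gaussian with variance $2/k$. Its posterior mean has a covariance of rank at most $n$ and norm at most $2/k$. Since $\|A\|\le C$, Jensen's inequality gives $\sum_{j,l}\E\{\E(\theta_{jl}\mid\cD)^2\}\le Cn$. By \eqref{scale}, $\rho_n\le Cn/k^2$.

Conversely, treat all exposures as one panel with covariance $\Sigma$. Then $A=\Lambda^T\Sigma^{-1}$, so $2\sqrt k\,\Omega_X=\Sigma^{-1}M_1\Sigma^{-1}$. If $n/k^2\to\infty$, then \eqref{noise} gives $\|\hat\Sigma-\Sigma\|_F=o_P(1)$ and $\|\hat M_1-M_1\|_F=o_P(\sqrt k)$. The plug-in estimate of $\Omega_X$ has error $o_P(1)$. Since $\|\Omega_X\|_F\le C\|W\|$, projecting the estimate onto a ball of large constant radius gives convergence in mean square.
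\end{proof}

\subsection*{A.3 Proof of Theorem \ref{main}(i)}

Fix a panel $b$. Condition on $W$, $\omega$, the variances and the loadings of the other panels. In this subsection $\Lambda$ denotes $\Lambda_b$, and $K=K_{s-1}$.

Let the columns of $L$ be an orthonormal basis of $\mathrm{span}(\omega,\ldots,W^{s-2}\omega)$, and let $\cH$ be the orthogonal complement of this span. For $s=1$, both $K$ and $L$ are empty. Let $W'$ be the compression of $W$ to $\cH$, and let $v$ be the normalized projection of $W^{s-1}\omega$ onto $\cH$. We extend matrices on $\cH$ by zero.

Applying the Householder reduction of the GOE $s-1$ times, starting from $\omega$, shows that $W'$ is a GOE matrix of size $k-s+1$ with the same entry variances as $W$. It also shows that $v$ is uniform on the sphere in the eigenbasis of $W'$. Divide this eigenbasis into $\lfloor k^{1/4}\rfloor$ consecutive blocks $J$, whose sizes differ by at most one. Write $v_J$ for the restriction of $v$ to $J$. With probability tending to one,
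\begin{equation}\label{typical}
W\text{ and }W'\text{ are rigid},\qquad |v_J|^2\ge k^{-1/4}/2\ \text{ for all }J.
\end{equation}
We assume \eqref{typical} in Lemmas \ref{fisher}--\ref{odd}, where probabilities refer to $\Lambda$ and the data of panel $b$. All bounds are uniform in the quantities conditioned on.

Let $\cZ$ be the space of antisymmetric matrices that annihilate $\omega,\ldots,W^{s-1}\omega$. These are the antisymmetric matrices on $\cH$ that annihilate $v$. For $Z\in\cZ$ we have $ZWL=0$, so $[Z,W]=[Z,W']$. Thus
\[
\cA:\cZ\to\Sym(\cH),\qquad \cA Z=[Z,W],
\]
is a linear map into the symmetric matrices on $\cH$, and it does not depend on $\Lambda$. Let $P$ and $P_0$ be the projections onto the orthogonal complements of the columns of $[K,L]$ and of $K$, respectively.

The first lemma identifies rotations that are hard to detect. Let $\mathcal I(U)$ be the Fisher information of one observation for a change of $\Lambda$ in direction $U$.

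\begin{lem}\label{fisher}
For every $U$, $\mathcal I(U)\le\|U\|_F^2/\gamma$. If $Z\in\cZ$ and $E=[Z,W]$ satisfies $EK=0$, then
\[
\mathcal I(\Lambda Z)\le Ck^{-(2s-1)}\|E\|_F^2.
\]
\end{lem}

\begin{proof}
The score is $\E(\epsilon_b^T\Psi_b^{-1/2}U\eta\mid y,X_b)$, where $\epsilon_b$ is the noise in panel $b$. This gives the first bound.

For the second, put $z=it/\sqrt k$, so that $R=(I-zW)^{-1}$ in \eqref{cf}. Let a dot denote the derivative in direction $\Lambda Z$. Since $Z\omega=0$, we have $\dot\xi=-Z\xi$. Using $[Z,R]=zRER$,
\[
\dot\varphi/\varphi=\xi^TRZ\xi=-\tfrac z2(R\xi)^TE(R\xi).
\]
By assumption $EW^r\xi=0$ for $0\le r\le s-2$. Substitute $R=\sum_{r\le s-2}z^rW^r+z^{s-1}W^{s-1}R$ on both sides of $E$. With $\tilde E=W^{s-1}EW^{s-1}$, this gives
\[
\dot\varphi/\varphi=-\tfrac12z^{2s-1}(R\xi)^T\tilde E(R\xi).
\]
The Gaussian integral behind \eqref{cf} also gives
\[
\E\big(\eta^T\tilde E\eta\ e^{ity+iu^TX_b}\big)=\varphi\,\{\tr(\tilde ER)-(R\xi)^T\tilde E(R\xi)\}.
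\]
Both $\tr(\tilde ER)$ and $\tr\tilde E$ vanish, because $E$ is a commutator with $W$. The Hermite polynomials satisfy $\E\{\mathrm{He}_j(\epsilon_0)e^{it\sigma\epsilon_0}\}=(it\sigma)^j\E e^{it\sigma\epsilon_0}$. Hence $\dot\varphi=\E(Se^{ity+iu^TX_b})$, where
\[
S=\tfrac12(\sigma\sqrt k)^{-(2s-1)}\,\mathrm{He}_{2s-1}(\epsilon_0)\,\eta^T\tilde E\eta .
\]
By uniqueness of Fourier transforms, the score is $\E(S\mid y,X_b)$. Finally, $\E S^2\le Ck^{-(2s-1)}\|\tilde E\|_F^2$ and $\|W\|\le3$.
\end{proof}

The next three lemmas show that a rotation can be corrected so that $EK=0$. By Lemma \ref{krylov}(b), the event
\[
\mathcal G_0=\{\|\Lambda\|\le C,\ \sigma_{\min}([K,L])\ge c\}
\]
is very likely. On $\mathcal G_0$ the projections $P$ and $P_0$ are $C$-Lipschitz functions of $\Lambda$. Extend them from $\mathcal G_0$ by Kirszbraun's theorem and project onto the convex set $\{0\preceq M\preceq I\}$. This gives globally $C$-Lipschitz maps $P^\sharp$ and $P_0^\sharp$.

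\begin{lem}\label{mean}
For each fixed $Y\in\Sym(\cH)$, $\E\|PYP\|_F^2\ge c\|Y\|_F^2$.
\end{lem}

\begin{proof}
For $s=1$ we have $P=I$, so let $s\ge2$. We first prove that
\begin{equation}\label{p0}
\E\|P_0YP_0\|_F^2\ge c\|Y\|_F^2\quad\text{for every fixed symmetric }Y.
\end{equation}
In the eigenbasis of $W$, the rows $\kappa_h$ of $K$ are independent centered Gaussian vectors, with covariances $C_h$ of norm at most $C/k$. Let $p_{hj}$ be the entries of $P_0$. Changing the signs of rows of $K$ shows that $\E(p_{hj}p_{h'j'})=0$ unless the four indices match in pairs. Therefore
\begin{equation}\label{pairing}
\E\|P_0YP_0\|_F^2=\sum_{h,j}Y_{hh}Y_{jj}\E p_{hj}^2+\sum_{h\ne j}Y_{hj}^2\,\E(p_{hh}p_{jj}+p_{hj}^2).
\end{equation}

For $h\ne j$ let $G=(\sum_{l\ne h,j}\kappa_l\kappa_l^T)^{-1}$. It is independent of $\kappa_h$ and $\kappa_j$. By Lemma \ref{krylov}(b) with $\mathcal F=\mathrm{span}(e_h,e_j)$, it is very likely that $\|G\|\le C$. By the Woodbury identity, the principal submatrix of $P_0$ on $\{h,j\}$ is $(I_2+[\kappa_h,\kappa_j]^TG[\kappa_h,\kappa_j])^{-1}$. It follows that $p_{hh}\ge c$ is very likely, and that
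\[
p_{hj}=-\frac{\kappa_h^TG\kappa_j}{(1+\kappa_h^TG\kappa_h)(1+\kappa_j^TG\kappa_j)-(\kappa_h^TG\kappa_j)^2},
\]
with a denominator of at least one. Given $G$ with $\|G\|\le C$, both $\kappa_h^TG\kappa_j$ and $\kappa_h^TG\kappa_h-\tr(C_hG)$ are $O(k^{-1/2})$ in every fixed $L^q$. Hence
\[
\E(p_{hj}^2\mid G)=\frac{\tr(C_hGC_jG)}{(1+\tr C_hG)^2(1+\tr C_jG)^2}+O(k^{-3/2}).
\]
The matrix $G_0=(K^TK)^{-1}$ differs from $G$ by a bounded matrix of rank at most two. Replacing $G$ by $G_0$ changes the fraction by $O(k^{-2})$. So $\E p_{hj}^2=\Gamma_{hj}+O(k^{-3/2})$ for $h\ne j$, where $\Gamma$ is the expected Gram matrix of the matrices
\[
\mathbf 1\{\|G_0\|\le C\}\,G_0^{1/2}C_hG_0^{1/2}/(1+\tr C_hG_0)^2,\qquad h=1,\ldots,k.
\]
We have $\Gamma\succeq0$ and $\Gamma_{hh}=O(1/k)$. Consequently $\E(P_0\circ P_0)\succeq\diag(\E p_{hh}^2)-Ck^{-1/2}I\succeq cI$. With \eqref{pairing}, this proves \eqref{p0}.

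Now let $Y\in\Sym(\cH)$ have unit norm. Put $G_1=L^TP_0L$, $G_2=L^TP_0Y$ and $G_3=L^TP_0YP_0L$. On $\mathcal G_0$ we have $G_1\succeq cI$ and $P=P_0-P_0LG_1^{-1}L^TP_0$. Thus $PYP=P_0\tilde YP_0$, where
\[
\tilde Y=Y-LG_1^{-1}G_2-G_2^TG_1^{-1}L^T+LG_1^{-1}G_3G_1^{-1}L^T.
\]
Compute the $G_i$ with $P_0^\sharp$ in place of $P_0$. Then $\|DG_i\|_{HS}\le C$. For $G_1$ and $G_3$ this holds because they are Lipschitz and of bounded dimension. For $G_2$ it holds because $M\mapsto L^TMY$ has Hilbert--Schmidt norm $\|L\|_F\|Y\|_F$. The Poincar\'e inequality gives $\E\|G_i-\E G_i\|_F^2\le C/k$.

Let $\bar Y$ be the deterministic matrix obtained from $\tilde Y$ by replacing each $G_i$ by its mean. Then $\E\|PYP-P_0\bar YP_0\|_F^2\le C/k$. The compression of $\bar Y$ to $\cH$ is $Y$, so $\|\bar Y\|_F\ge1$. Applying \eqref{p0} to $\bar Y$ completes the proof.
\end{proof}

Let $\mathcal N\subset\Sym(\cH)$ be the span of the eigenvectors of $\cA\cA^*$ with eigenvalue at most $k^{-1/2}$. These are the changes of $W$ that a rotation cannot produce, or can produce only with a large generator. The next lemma shows that they have small metric entropy, up to a small error.

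\begin{lem}\label{entropy}
There is a bounded deterministic set $\mathcal Y\subset\Sym(\cH)$, containing zero, with two properties. Every unit $Y\in\mathcal N$ is within Frobenius distance $Ck^{-1/48}$ of $\mathcal Y$. The covering numbers $N(u)$ of $\mathcal Y$ in operator norm satisfy $\int_0^\infty\sqrt{\log N(u)}\,du=o(\sqrt k)$.
\end{lem}

\begin{proof}
Work in the eigenbasis of $W'$. Denote its eigenvalues by $d_h'$, and let $d'_J$ be the first eigenvalue in block $J$. The semicircle quantile function is H\"older continuous with exponent $2/3$. By rigidity, the eigenvalues in a block differ by at most $Ck^{-1/6}$. Call two blocks \emph{near} if $|d'_J-d'_{J'}|\le k^{-1/48}$, and \emph{far} otherwise.

Let $\mathcal Y_1$ be the space of symmetric matrices supported on near pairs of blocks. Let $\mathcal Y_2$ be the space of symmetric matrices with range in $\mathcal M=\mathrm{span}\{v_J\}$. Define $\mathcal Y$ as the sum of the balls of radius two in these spaces.

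Each row has at most $Ck^{47/48}$ near entries, and $\dim\mathcal M\le k^{1/4}$. By (F5), $\sqrt{\log N(u)}\le Ck^{0.49}/u$. For $u<1/k$ we use the volume bound $\log N(u)\le k^2\log(C/u)$. The integral is therefore $O(k^{0.49}\log k)$.

Let $Y\in\mathcal N$ have unit norm. The matrix $\cA^*Y$ is the compression of $[Y,W']$ to $v^\perp$, and its Frobenius norm is at most $k^{-1/4}$. Hence
\[
[W',Y]=av^T-va^T+\Delta,\qquad |a|\le6,\quad\|\Delta\|_F\le k^{-1/4}.
\]
Write $a=a'+a''$ with $a'\in\mathcal M$ and $a''\perp\mathcal M$. The diagonal block of $av^T-va^T$ on $J$ has squared norm $2|v_J|^2|a_J''|^2$. The diagonal blocks of $[W',Y]$ have total norm at most $Ck^{-1/6}$. By \eqref{typical}, $|a''|\le Ck^{1/8-1/6}=Ck^{-1/24}$.

For $h\in J$ and $j\in J'$ in far blocks,
\[
Y_{hj}=\frac{a_hv_j-v_ha_j+\Delta_{hj}}{d_h'-d_j'}.
\]
Replacing $a$ by $a'$ and dropping $\Delta$ changes the far part of $Y$ by $O(k^{-1/24+1/48})$ in Frobenius norm. Replacing the denominator by $d_J'-d_{J'}'$ then changes it by $O(k^{-1/6+1/24})$. The resulting matrix is a combination of the $v_Jv_{J'}^T$, so it lies in $\mathcal Y_2$, and its norm is at most two. The near part of $Y$ lies in the unit ball of $\mathcal Y_1$.
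\end{proof}

Define the regularized inverse $\mathcal R=\cA^*(\cA\cA^*+k^{-1/2}I)^{-1}$ and put $\cQ=\cA\mathcal R$. Then $\|\mathcal R\|\le k^{1/4}$, and $\cQ$ dominates half the projection onto $\mathcal N^\perp$. Define an operator on $\Sym(\cH)$ by
\[
\mathcal TY=\cQ Y+PYP.
\]

\begin{lem}\label{invert}
It is very likely that $\mathcal T\succeq cI$.
\end{lem}

\begin{proof}
For $Y\in\mathcal Y$ put $\zeta_Y=\tr(YP^\sharp YP^\sharp)$. The difference
\[
\zeta_Y-\zeta_{Y'}=\tr\{(Y-Y')P^\sharp(Y+Y')P^\sharp\}
\]
is a $C\|Y-Y'\|$-Lipschitz function of $\Lambda$. So the centered process has sub-Gaussian increments for the metric $Ck^{-1/2}\|Y-Y'\|$. Dudley's inequality and Lemma \ref{entropy} give $\E\sup_{\mathcal Y}|\zeta_Y-\E\zeta_Y|\to0$. The supremum is itself $C$-Lipschitz, so it is very likely smaller than any fixed positive constant.

By Lemmas \ref{mean} and \ref{entropy}, it is then very likely that $\|PYP\|_F\ge c\|Y\|_F$ for all $Y\in\mathcal N$. For a general $Y=Y'+Y''$, with $Y'\in\mathcal N$ and $Y''\perp\mathcal N$, we obtain
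\[
\|Y\|_F\le\|Y''\|_F+c^{-1}(\|PYP\|_F+\|Y''\|_F).
\]
Since $\langle Y,\mathcal TY\rangle\ge\|Y''\|_F^2/2+\|PYP\|_F^2$, the lemma follows.
\end{proof}

We now combine these results by an integration by parts, in the spirit of the van Trees inequality \citep{gill}. Let $\cD_b$ denote the data of panel $b$.

\begin{lem}\label{odd}
Let $F$ be an odd, $C$-Lipschitz map from $\R^{m\times k}$ to a Euclidean space, with $|F|^2\le Cm$. If $n/k^{2s+1}\to0$, then $\E|\E\{F(\Lambda)\mid\cD_b\}|^2=o(m)$.
\end{lem}

\begin{proof}
\textit{A torus of rotations.} Fix a large integer $\ell$. Divide the eigenvectors of $W$ into consecutive groups of size $\ell$. Discard the incomplete group and the groups whose eigenvalues span more than $\ell^2/k$. There are at most $6k/\ell^2$ of the latter. In the span of each remaining group, choose $\lfloor(\ell-s)/2\rfloor$ mutually orthogonal planes that are orthogonal to $\omega,\ldots,W^{s-1}\omega$. Together the planes span a space of codimension at most $Ck/\ell$.

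Let $J_e\in\cZ$ generate the unit speed rotation of plane $e$. These rotations form a torus, which acts on $\Lambda$ from the right and preserves its law. For real numbers $f_e$,
\begin{equation}\label{local}
\Big\|\Big[\sum_ef_eJ_e,W\Big]\Big\|_F^2\le\frac{2\ell^4}{k^2}\sum_ef_e^2.
\end{equation}
Let $\bar F$ be the average of $F$ over the torus, and let $O$ rotate every plane by the angle $\pi$. The function $\{F(\Lambda)+F(\Lambda O)\}/2$ has the same average. Since $F$ is odd,
\begin{equation}\label{avg}
\E|\bar F|^2\le\E|F(\Lambda O)-F(-\Lambda)|^2\le C\,\E\|\Lambda(I+O)\|_F^2\le Cm/\ell.
\end{equation}

Write $\partial_e$ for the derivative along $\Lambda J_e$. Expand $F=\sum_\nu F_{(\nu)}$ in characters of the torus, so that $\nu$ is an integer vector and $\partial_eF_{(\nu)}=i\nu_eF_{(\nu)}$. The action is isometric, so the components are orthogonal in $L^2$, and so are their derivatives. The real functions $F_e=-\sum_{\nu\ne0}i\nu_e|\nu|^{-2}F_{(\nu)}$ therefore satisfy
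\begin{equation}\label{poisson}
F-\bar F=\sum_e\partial_eF_e,\qquad\sum_e\E|F_e|^2\le Cm,\qquad\sum_e\E\|DF_e\|_{HS}^2\le\E\|DF\|_{HS}^2\le Cmk.
\end{equation}

Put $T=\E(F\mid\cD_b)$ and $g(\Lambda)=\E(T\mid\Lambda)$, and index coordinates by a superscript $a$. We have $|T|^2\le Cm$. The function $g$ is smooth, and the Cauchy--Schwarz inequality for the score gives
\begin{equation}\label{cr}
|Dg^a[U]|\le\E\{(T^a)^2\mid\Lambda\}^{1/2}\{n\mathcal I(U)\}^{1/2}.
\end{equation}
With $Z_0^a=\sum_eF_e^aJ_e$, integration by parts along the torus yields
\begin{equation}\label{ibp}
\E|T|^2=\E\langle T,F\rangle=\E\langle T,\bar F\rangle-\sum_a\E\,Dg^a[\Lambda Z_0^a].
\end{equation}
By \eqref{local} and \eqref{poisson}, the matrices $E^a=[Z_0^a,W]$ satisfy
\begin{equation}\label{Ebound}
\sum_a\E\|E^a\|_F^2\le C\ell^4m/k^2,\qquad\sum_a\E\|DE^a\|_{HS}^2\le C\ell^4m/k.
\end{equation}

\textit{The correction.} Let $\mathcal G$ be the intersection of $\mathcal G_0$ with the event of Lemma \ref{invert}. Put $\chi=(1-\dist(\Lambda,\mathcal G)/c_1)_+$, with $c_1$ a small constant. On the support of $\chi$ we still have $\|\Lambda\|\le C$ and $\mathcal T\succeq cI$, and $P$ is smooth with a derivative of operator norm at most $C$. On this support define
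\[
Y^a=\mathcal T^{-1}E^a,\qquad Z_1^a=\mathcal RY^a\in\cZ.
\]
Then $\|Y^a\|_F\le C\|E^a\|_F$, and
\[
[Z_0^a-Z_1^a,W]=E^a-\cQ Y^a=PY^aP.
\]
This matrix annihilates $K$, as Lemma \ref{fisher} requires. We split the direction in \eqref{ibp} as
\[
\Lambda Z_0^a=\chi\Lambda(Z_0^a-Z_1^a)+\chi\Lambda Z_1^a+(1-\chi)\Lambda Z_0^a.
\]

For the first part, \eqref{cr}, Lemma \ref{fisher}, \eqref{Ebound} and Cauchy--Schwarz bound the total contribution by
\[
C\sqrt m\,\big(nk^{-(2s-1)}\ell^4m/k^2\big)^{1/2}=Cm\ell^2(n/k^{2s+1})^{1/2}.
\]

For the second part, put $U^a=\chi\Lambda Z_1^a$. Differentiating $\mathcal TY^a=E^a$ gives
\[
\dot Y^a=\mathcal T^{-1}(\dot E^a-\dot PY^aP-PY^a\dot P).
\]
The map $\dot P\mapsto\dot PY^aP$ has Hilbert--Schmidt norm at most $\sqrt k\|Y^a\|_F$. Similarly, $\dot\Lambda\mapsto\dot\Lambda Z_1^a$ has Hilbert--Schmidt norm $\sqrt m\|Z_1^a\|_F$. Since $\|\mathcal R\|\le k^{1/4}$ and $\chi$ is Lipschitz,
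\[
k\|U^a\|_F^2+\|DU^a\|_{HS}^2\le Ck^{1/2}\big(k\|E^a\|_F^2+\|DE^a\|_{HS}^2\big).
\]
By (F6) and \eqref{Ebound}, the total contribution is at most $Cm\ell^2k^{-1/4}$.

For the third part, use \eqref{cr}, \eqref{poisson} and the first bound in Lemma \ref{fisher}. The total contribution is at most $Cm\sqrt n\,\{\E(\|\Lambda\|^2\mathbf 1_{\mathcal G^c})\}^{1/2}\le Cm\sqrt n\,e^{-ck}$.

Combining these three bounds with \eqref{avg} and \eqref{ibp} gives
\[
\E|T|^2/m\le C\big\{\ell^{-1/2}+\ell^2(n/k^{2s+1})^{1/2}+\ell^2k^{-1/4}+\sqrt n\,e^{-ck}\big\}.
\]
Let $k\to\infty$ and then $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Fix an odd Lipschitz function $f:\R\to\R$, and let $F=(k^{-1/2}f(\theta_{jl}))_{j\in S_b,\,l\notin S_b}$. Changing the sign of $\Lambda_b$ changes the signs of the columns of $A$ in $S_b$ and leaves the others fixed. So $F$ is odd in $\Lambda_b$. The matrix $(k^{-1/2}\theta_{jl})$ is a block of $A^TWA$ with $m$ rows. Up to a constant depending on $f$, the map $F$ is therefore $C\|W\|$-Lipschitz and satisfies $|F|^2\le Cm\|W\|^2$.

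Under our conditioning, the data of the other panels are independent of $(\Lambda_b,\cD_b)$. Apply Lemma \ref{odd} on the event \eqref{typical}. The complement of this event contributes $o(m)$, and removing the conditioning only decreases the second moment of a conditional expectation. Summing over $b$,
\[
\sum_{\cC}\E\big[\E\{f(\theta_{jl})\mid\cD\}^2\big]=o(pk)=o(|\cC|).
\]
Taking $f(x)=x$ and using \eqref{scale} gives $\rho_n\to0$. Taking $f(x)=\max\{-1,\min(1,x/\varepsilon)\}$ gives $\limsup\pi_n\le1/2+C\varepsilon$, again by \eqref{scale}. Let $\varepsilon\to0$.
\end{proof}

\subsection*{A.4 Proof of Theorem \ref{main}(ii)}

The number of panels is now bounded, so we may analyze one panel at a time. Work in the eigenbasis of $W$, with increasing eigenvalues and with signs chosen so that $\omega_h>0$. This basis is common to all panels. Put $K=K_s$ and
\[
\delta=\max\{(k^{2s+1}/n)^{1/2},\,k^{-1/4}\},
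\]
so that $\delta\log k\to0$. We may assume that $W$ is rigid, that \eqref{noise} holds, and that $cI\preceq KK^T\preceq CI$. Let $\psi^0$ be the vector of true variances in the panel, and put $\Xi=\hat H_0(\psi^0)-H_0$. By \eqref{noise},
\[
\|\Xi\|_F=O_P(\delta/\sqrt k),\qquad\|\hat H_1-H_1\|_F=O_P(\delta).
\]

\textit{The variances.} Let $Q$ project onto the kernel of $K$. Let $\Pi_0$ extract the first block of $(x_0,\ldots,x_{s-1})\in\R^{sm}$, and put $T=\Pi_0Q\Pi_0^T$.

We claim that $\tr T\ge ck$. Otherwise $\|\Pi_0Q\|_F=o(\sqrt k)$ along some sequence of parameters satisfying our assumptions. Let $S$ be the shift $(x_0,\ldots,x_{s-1})\mapsto(x_1,\ldots,x_{s-1},0)$. The identity $K=\Lambda_b^T\Pi_0+WKS$ gives $\|WKSQ\|_F=o(\sqrt k)$. By \eqref{spread} with $f(d)=d$, also $\|KSQ\|_F=o(\sqrt k)$, and so $\|(I-Q)SQ\|_F=o(\sqrt k)$. Thus $\|S^rQ-(QS)^rQ\|_F=o(\sqrt k)$, which gives $\|\Pi_0S^rQ\|_F=o(\sqrt k)$ for every $r<s$. This contradicts $\sum_{r<s}\|\Pi_0S^rQ\|_F^2=sm-k\ge\gamma k$.

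Since $0\preceq T\preceq I$, at least $r=\lfloor ck\rfloor$ eigenvalues of $T$ exceed $c$. The law of $T$ is invariant under orthogonal conjugation, because the law of $\Lambda_b$ is invariant under left multiplication by orthogonal matrices. So $T$ can be coupled with an $m\times r$ standard Gaussian matrix $G$ such that, with probability tending to one,
\[
T\succeq c\,G(G^TG)^{-1}G^T\succeq c'\,GG^T/r.
\]
The Schur product theorem and (F4) give $T\circ T\succeq cI$ with probability tending to one. Writing $\Delta_e=\Pi_0^T\diag(e)\Pi_0$, this says that
\begin{equation}\label{diag}
\|Q\Delta_eQ\|_F\ge c|e|\quad\text{for all }e\in\R^m.
\end{equation}

Consider an update in Step 2, with current error $e=\psi^0-\hat\psi$. Then $\hat H_0(\hat\psi)=H_0+F$, where $F=\Xi+\Delta_e$. If $\|F\|$ is small, the Davis--Kahan theorem gives $\|\hat Q-Q\|\le C\|F\|$ and $\|\hat Q-Q\|_F\le C\|F\|_F$. Hence \eqref{diag} also holds for $\hat Q$, and $\|\hat QH_0\hat Q\|_F\le C\|F\|\|F\|_F$. The new error $e'$ minimizes $\|\hat Q(H_0+\Xi+\Delta_{e'})\hat Q\|_F$, so
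\[
c|e'|\le\|\hat Q\Delta_{e'}\hat Q\|_F\le\|\hat Q(H_0+\Xi)\hat Q\|_F\le C\|F\|\|F\|_F+\|\Xi\|_F.
\]
The initial errors are $1-|\lambda_j|^2-\Xi_{jj}$. So initially $\|F\|=O_P(\sqrt{\log k/k})$ and $\|F\|_F=O_P(1)$. After one update $|e|=O_P(\sqrt{\log k/k})$. After two, $|e|=O_P(\log k/k+\delta/\sqrt k)=O_P(\delta/\sqrt k)$.

\textit{The factorization.} It follows that $\|\hat K^T\hat K-H_0\|_F=O_P(\delta/\sqrt k)$. The output of Step 4 is unchanged when $\hat K$ is rotated on the left. By (F3) we may therefore assume that $\|\hat K-K\|_F=O_P(\delta/\sqrt k)$, and the same bound then holds for $\hat K^+-K^+$. With \eqref{noise}, this gives $\|\tilde\Lambda-\Lambda_b\|_F=o_P(1)$ and $|\hat\omega-\omega|=o_P(1)$.

Write $N=\hat W-W=N'+N''$, where $N'=(K^+)^T(\hat H_1-H_1)K^+$. Then
\begin{equation}\label{split}
\E\{(N'_{jl})^2\mid\Theta\}\le C\delta^2/k^2\ \text{ for all }j,l,\qquad\|N''\|_F=O_P(\delta/\sqrt k).
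\end{equation}

\textit{The eigenvectors.} Draw $h$ uniformly from $\{1,\ldots,k\}$, independently of everything else. Put
\[
g_h=\min_{j\ne h}|d_j-d_h|,\qquad w_j=1/\max(|d_j-d_h|,g_h),\qquad w=\diag(w_j).
\]
Fix $\varepsilon>0$ and call $h$ \emph{isolated} if $g_h\ge\varepsilon/k$. By (F2), this fails with probability at most $C\varepsilon+o(1)$. The following bounds are on the event that $h$ is isolated, with constants depending on $\varepsilon$.

Isolated eigenvalues are $\varepsilon/k$ apart, so for each $j$,
\[
\frac1k\sum_{h\text{ isolated}}w_j\le C_\varepsilon\log k,\qquad\frac1k\sum_{h\text{ isolated}}w_j^2\le C_\varepsilon k.
\]
By Markov's inequality, $\sum_jw_j=O_P(k\log k)$ and $\sum_jw_j\omega_j^2=O_P(\log k)$. Moreover,
\[
\tau^2:=\sum_{j,l}w_jw_lN_{jl}^2=O_P(\delta^2\log^2k),\qquad\beta^2:=\sum_jw_jN_{jh}^2=O_P(\delta^2k^{-1}\log k).
\]
For $N'$, both bounds follow from \eqref{split} by conditioning on $(\Theta,h)$. For $N''$, they follow by averaging over $h$, using $2w_jw_l\le w_j^2+w_l^2$ in the first and $w_j\le k/\varepsilon$ in the second.

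We may thus assume that $\tau\le1/4$. Since $-\tau w^{-1}\preceq N\preceq\tau w^{-1}$, monotonicity of eigenvalues shows that the $h$th eigenvalue of $\hat W$ satisfies $|\hat d_h-d_h|\le\tau g_h$. On the coordinates $j\ne h$, the matrix $w^{1/2}(\hat W-\hat d_hI)w^{1/2}$ is then within $2\tau$ of a diagonal matrix of signs, in operator norm. Its inverse has norm at most two. By the eigenvector equation, the $h$th eigenvector of $\hat W$ is proportional to $e_h+x$, where $x_h=0$ and $|w^{-1/2}x|\le2\beta$. Consequently,
\[
|x|\le2\beta g_h^{-1/2}=o_P(1),\qquad|\omega^Tx|\le2\beta\Big(\sum_jw_j\omega_j^2\Big)^{1/2}=O_P(\delta k^{-1/2}\log k)=o_P(k^{-1/2}).
\]

It remains to check the sign. Since $\hat U$ is orthogonal and $h$ is uniform, its $h$th column satisfies $\hat u_h^T(\hat\omega-\omega)=o_P(k^{-1/2})$. Hence $(e_h+x)^T\hat\omega=\omega_h+o_P(k^{-1/2})$. The variable $\sqrt k\,\omega_h$ is the absolute value of a standard normal, so Step 4 selects the correct sign with probability tending to one. Letting $\varepsilon\to0$, we conclude that $|\hat u_h-e_h|\to0$ in probability. This variable is bounded, so $\E\|\hat U-I\|_F^2=o(k)$.

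\textit{Conclusion.} We have shown that $\|\hat\Lambda-\Lambda\|_F=o_P(\sqrt k)$ and $\|\hat\Psi-\Psi\|_F=o_P(1)$. Also $\|\hat D-W\|\le\|N\|=o_P(1)$. The regularity of $A$ gives $\|\hat A^T\hat D\hat A-A^TWA\|_F=o_P(\sqrt k)$, that is, $\|\hat\Omega_X-\Omega_X\|_F=o_P(1)$. After the truncations in Step 5, this error is at most $C(1+\|W\|)$, so it tends to zero in mean square.

By \eqref{scale}, $\E\|\Omega_X\|_F^2$ and its part over $\cC$ are both of order one. This proves the claim about the relative error, and $\rho_n\to1$. The estimates $2k[\hat\Omega_X]_{jl}$ of the $\theta_{jl}$ have vanishing average mean squared error over $\cC$. The second bound in \eqref{scale} then gives $\pi_n\to1$. \qed

\end{document}
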